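# Choose your partners: Sharp limits on sparse bilateral alignment between weakly coupled olfactory cortices

Claude

*Autonomous unpublished manuscript*

## Abstract

Olfactory cortical neurons respond similarly to an odor whichever nostril receives it. In the model of Liu, Qin, Murthy and Tu, randomly placed inter-hemispheric synapses produce this alignment once each neuron has of order $m$ of them, where $m$ is the number of glomeruli. Here we determine how far this number falls when the positions of the synapses are chosen along with their weights. We work in the weak-coupling regime of that model, with Gaussian odors, and measure alignment by the cosine pooled over odors. The number of neurons $n\gg m$ and the number $d$ of glomeruli per neuron grow as powers of $m$. We find the exact limiting optimum at every exponent except $d=m^{1/2}$, which separates two phases. Above it, order $m/\ln m$ synapses per neuron are necessary and sufficient. Below it, the order is $d^2/\ln m$, and the optimal trade-off follows a different curve, given by soft thresholding. The lower bound also holds for tanh neurons that apply arbitrary functions to their inter-hemispheric inputs. Growing positive synapses along the largest odor-averaged error gradient attains the bound in both phases. Keeping the strongest Hebbian synapses comes within a constant factor in the first phase. In the second, it gives vanishing alignment at any constant multiple of the optimal budget, even after retraining.

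## I. Introduction

Each olfactory bulb (OB) projects to the olfactory cortex (OC) on its own side, and these projections appear largely random. Nevertheless, a cortical neuron in the mouse has similar odor tuning through the two nostrils [1]. The axons that cross between the hemispheres must therefore translate one random code into another.

Liu, Qin, Murthy and Tu [2] showed that Hebbian learning can do this with sparse connections. Their model has $m$ glomeruli, $n$ neurons per cortex, feedforward density $\rho_W$ and inter-hemispheric density $\rho_G$. With $k=n\rho_G$ crossing synapses per neuron, they obtained the alignment level
$$c^2\approx \frac{k}{m+3/\rho_W+k}. \tag{1}$$
The required density thus scales as $1/n$ and increases with $m$ and $1/\rho_W$. They also found that stochastic gradient descent (SGD) does only modestly better.

In that work, synapse positions are drawn at random before learning. The real commissure develops through both growth and elimination [3], and selective pruning improves the use of synapses in memory models [4]. This raises the question of how sparse an aligning projection can be when each neuron may choose its partners.

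Mathematically, each neuron must approximate its own weight vector by a few vectors from a random dictionary. This problem is well studied for dense Gaussian dictionaries. Sparse regression codes attain the Gaussian rate-distortion curve with a greedy encoder [5,6], with generalizations and finite-length bounds in [7]. The best sparse approximation has been computed by the replica method [8], and lower bounds follow from counting subspaces [9]. Guarantees for non-Gaussian dictionaries were listed as open in [6, Sec. 10.2].

In the olfactory model, both the target and the dictionary are sparse, with about $d=m\rho_W$ nonzero entries per vector. Such a target takes only $O(d\ln m)$ bits to describe to fixed accuracy, so the counting argument gives at best $k\gtrsim d$. Sparse dictionaries also lack the usual restricted isometry property [10]. They satisfy $\ell_1$ versions of it [11], but many weakly weighted vectors can cancel a strongly weighted one [12]. A sharp lower bound must show that such cancellations do not help.

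After defining the model, we present three findings. 1) We bound the alignment of every possible wiring, and the bound changes form at $d=\sqrt m$. 2) A growth rule attains the bound, including its constants, on both sides of this transition. 3) Pruning by Hebbian strength has the optimal order above the transition and fails below it. Complete proofs are in the Appendices.

## II. Model setup and alignment measure

We use the model of [2]. An odor evokes the OB response $\mathbf x\sim\mathcal N(\mathbf 0,\gamma^2\mathbf I_m)$. The entries of the feedforward matrices $\mathbf W_A,\mathbf W_B\in\mathbb R^{n\times m}$ are independent. Each is standard Gaussian with probability $\rho_W$ and zero otherwise. We write $\mathbf a_j$ for the rows of $\mathbf W_A$ and $\mathbf b_i$ for those of $\mathbf W_B$.

Equation (1) was derived for weak input and weak coupling, where a signal crosses the midline only once. The ipsilateral and contralateral responses of side B are then
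$$\mathbf r^{\rm ip}=\mathbf W_B\mathbf x,\qquad \mathbf r^{\rm ct}=\mathbf G\mathbf W_A\mathbf x. \tag{2}$$
We allow $\mathbf G$ to be any real matrix with $nk$ nonzero entries. It may depend on $\mathbf W_A$ and $\mathbf W_B$, and different neurons may receive different numbers of synapses.

Alignment is measured by the cosine pooled over odors,
$$c=\frac{\langle \mathbf r^{\rm ip}\cdot\mathbf r^{\rm ct}\rangle_{\mathbf x}}{\big(\langle\|\mathbf r^{\rm ip}\|^2\rangle_{\mathbf x}\,\langle\|\mathbf r^{\rm ct}\|^2\rangle_{\mathbf x}\big)^{1/2}}, \tag{3}$$
with $c=0$ if $\mathbf r^{\rm ct}$ vanishes. For Eq. (2), this is the Weight Alignment Level $\cos(\mathbf W_B,\mathbf G\mathbf W_A)$ computed in [2]. It does not depend on the overall scale of $\mathbf G$. It also agrees asymptotically with the mean single-odor cosine, the test Bilateral Alignment Level (BAL) of [2], whenever the participation ratio of the contralateral responses diverges (Appendix C3).

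Throughout, $m\to\infty$ with
$$n=m^{\nu+o(1)},\qquad d=m\rho_W=m^{\delta+o(1)},\qquad \nu>1,\quad 0<\delta\le1,\quad \delta\ne\tfrac12. \tag{4}$$
Constant $\rho_W$ corresponds to $\delta=1$. We write $L=\ln m$, $Z$ for a standard Gaussian variable, and $Q(u)=\mathbb P(|Z|>u)$. "With high probability" (w.h.p.) means with probability tending to one over the feedforward matrices.

## III. Results

### A. No wiring can beat an explicit alignment curve: two phases separated by $d=\sqrt m$

Better weights alone cannot change the order of $k$ in Eq. (1). Let $S_i$ be the set of partners of neuron $i$, and let $\mathbf P_i$ project onto the span of $\{\mathbf a_j:j\in S_i\}$. Then $c^2\le\sum_i\|\mathbf P_i\mathbf b_i\|^2/\sum_i\|\mathbf b_i\|^2$. If the partners are chosen without reference to $\mathbf W_B$, then $\mathbb E\|\mathbf P_i\mathbf b_i\|^2\le\rho_W\mathbb E|S_i|$, and so $\mathbb Ec^2\le k/m+o(1)$.

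The gain from choosing partners depends on $d^2/m$, the mean number of glomeruli shared by two neurons. We describe it by a synapse scale $K$ and a curve $F$. In the *dense phase* $\delta>1/2$, set
$$K=\frac{m}{2(\nu-1)L},\qquad F(\kappa)=1-e^{-\kappa}. \tag{5}$$
In the *sparse phase* $\delta<1/2$, set
$$K=\frac{d^2}{\omega L},\qquad F(\kappa)=\inf_{\theta\ge0}\Big\{\kappa\theta^2+\mathbb E(|Z|-\theta)_+^2\Big\}, \tag{6}$$
where
$$\omega=\max_{t=1,2,\dots}2t\,[\nu-2\delta-t(1-2\delta)]\ \ge\ 2(\nu-1). \tag{7}$$
In both phases, $F$ is continuous and concave, and increases strictly from $0$ toward $1$. For $\kappa>0$, the minimizer $\theta_\kappa>0$ in Eq. (6) satisfies
$$\kappa\theta_\kappa=\mathbb E(|Z|-\theta_\kappa)_+,\qquad 1-F(\kappa)=\mathbb E\min(Z^2,\theta_\kappa^2)+\kappa\theta_\kappa^2. \tag{8}$$
Gaussian integration by parts also gives $F(\kappa)=Q(\theta_\kappa)$.

**Theorem 1.** *Assume Eq. (4) and fix $\epsilon>0$. W.h.p., simultaneously for all $k$ and all matrices $\mathbf G$ with $nk$ nonzero entries, the responses (2) satisfy*
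$$c^2\le F(k/K)+\epsilon.$$
*The same bound holds at any input strength $\gamma$ if $r_i^{\rm ip}=\tanh(\mathbf b_i\cdot\mathbf x)$ and $r_i^{\rm ct}$ is an arbitrary square-integrable function of $(\tanh(\mathbf a_j\cdot\mathbf x))_{j\in S_i}$, where $\sum_i|S_i|=nk$.*

The following heuristic explains the formulas. In the dense phase, the overlap $\mathbf a_j\cdot\mathbf b$ is nearly Gaussian. The best of $n/k$ candidates removes a fraction $2\ln(n/k)/m\approx1/K$ of the remaining error. Repeating this $k$ times gives the Gaussian rate-distortion curve in Eq. (5).

In the sparse phase, most candidates share no glomerulus with the target. A candidate shares $t$ of them, with total absolute weight $\sigma$, with probability about $(d^2/m)^te^{-\sigma^2/2t}$. Setting this equal to $k/n$ and optimizing over $t$ gives $\sigma^2=\omega L$. Building a vector $\mathbf v$ on the target's glomeruli then takes a total synaptic weight $\|\mathbf v\|_1/\sigma$. Each partner also brings about $d$ unrelated glomeruli, which act as noise. With equal weights, the error is
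$$\|\mathbf b-\mathbf v\|^2+\frac{d\,\|\mathbf v\|_1^2}{k\sigma^2}.$$
Soft thresholding of $\mathbf b$ minimizes this expression and gives Eq. (8).

The main task in the proof is to show that no choice of partners can profitably cancel this noise. We add the partners in decreasing order of weight and follow a Huber energy, which is insensitive to large individual coordinates. A union bound over every initial segment of this order keeps rare coincidences from concentrating on the strongest synapses (Appendices A and B).

### B. Growing synapses along the error gradient attains the bound in both phases

Divide side B into $\lceil L\rceil$ nearly equal groups. Assign to each group $k$ batches of $N=\lfloor n/(k\lceil L\rceil)\rfloor$ side-A neurons. All batches are disjoint and fixed in advance.

Each side-B neuron starts with no crossing synapses. In round $s=1,\dots,k$, it connects to the neuron $j$ in its $s$-th batch with the largest score
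$$\big\langle(\mathbf a_j\cdot\mathbf x)\,(r_i^{\rm ip}-r_i^{\rm ct})\big\rangle_{\mathbf x}, \tag{9}$$
breaking ties by index. This score is the odor-averaged SGD update of [2], evaluated at a synapse that does not yet exist, with their scaling factor absorbed into $\mathbf G$. For $k=\lfloor\kappa K\rfloor$, the new synapse receives the permanent weight
$$g_s=K^{-1/2}(1-1/K)^{(s-1)/2}\quad\text{(dense)},\qquad g_s=\theta_\kappa K^{-1/2}\quad\text{(sparse)}. \tag{10}$$

The rule is a form of matching pursuit [13]. With the first schedule, it is the encoder that Venkataramanan, Sarkar and Tatikonda analyzed for Gaussian dictionaries [5]. Gradient-guided growth is also used to train sparse artificial networks [14].

**Theorem 2.** *Assume Eqs. (2) and (4), and fix $\kappa>0$. For the growth rule with $k=\lfloor\kappa K\rfloor$, both $c$ and the test BAL converge in probability to $\sqrt{F(\kappa)}$.*

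Together, Theorems 1 and 2 determine the least number of synapses per neuron with which any wiring reaches a fixed level $c\in(0,1)$. Up to a factor tending to one in probability,
$$n\rho_G^\star=\begin{cases}\dfrac{m}{2\ln(n/m)}\,\ln\dfrac1{1-c^2}, & \delta>\tfrac12,\\[3mm] \dfrac{(m\rho_W)^2}{\omega\ln m}\;\dfrac{\mathbb E(|Z|-\theta)_+}{\theta},\quad\text{where } Q(\theta)=c^2, & \delta<\tfrac12.\end{cases} \tag{11}$$

In the dense phase, Eq. (1) can therefore be improved by a logarithmic factor and no more. In the sparse phase, it can be improved by the factor $m^{1-2\delta+o(1)}$. The role of feedforward sparsity is also reversed there. Lowering $\rho_W$ raises the requirement for random wiring, but lowers it for chosen wiring.

The optimum needs no negative crossing weights. In the sparse phase, it is attained with all crossing weights equal.

### C. Hebbian pruning vs gradient-guided growth: similar in the dense phase, different in the sparse phase

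A simpler way to choose partners is to keep the strongest Hebbian synapses. The Hebbian solution of [2] is proportional to $h_{ij}=\mathbf b_i\cdot\mathbf a_j$. Under *Hebbian pruning*, neuron $i$ keeps the synapses with $|h_{ij}|>\tau_i$. The threshold is set so that, given $\mathbf b_i$, the expected number kept is $k$.

**Theorem 3.** *Assume Eqs. (2) and (4), fix $\kappa>0$, and apply Hebbian pruning with $k=\lfloor\kappa K\rfloor$.*

*(a) In the dense phase, the surviving Hebbian weights give $\mathbb Ec^2\ge\kappa/(1+\kappa)-o(1)$.*

*(b) In the sparse phase, the largest $c$ obtainable with any weights on the surviving synapses tends to zero in probability.*

The bound in part (a) is Eq. (1) with $m+3/\rho_W$ replaced by $K$. At $c=0.5$, it costs about 16% more synapses than the optimum.

The failure in part (b) comes from redundancy. Nearly all of a neuron's most correlated partners share only its very strongest glomeruli, and these carry a vanishing fraction of its input variance. The score (9) avoids this because it subtracts what earlier synapses already supply.

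## IV. Discussion

We have found the asymptotically sparsest projection that aligns two weakly coupled random cortices in the regime of Eq. (4). It has $m^{\min(1,2\delta)+o(1)}$ synapses per neuron, with the leading constant given by Eq. (11). The similarity between Hebbian and gradient-based learning reported in [2] extends to the two wiring rules studied here only in the dense phase.

The mouse parameters used in [2] are $m=3700$, $n=5\times10^5$, $\rho_W=0.1$ and alignment $0.31$. They lie in the dense phase, where Eq. (11) gives about 40 synapses per neuron, compared with about 400 for random wiring. This evaluates an asymptotic formula at finite size, so it indicates only an order of magnitude.

The sparse phase has a signature that could be sought in experiments. On a neuron's own glomeruli, the growth rule produces a soft-thresholded copy of the ipsilateral weights (Appendix C2). Only the strongest fraction $c^2$ of these inputs is reproduced through the other nostril.

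Our results have several limitations. The bounds concern signals that cross once, and do not cover strong reciprocal coupling or recurrence within a cortex. The lower bound transfers to the test BAL only under the participation-ratio condition of Sec. II. We have not treated $\delta=1/2$ or bounded $d$, and the main simulations in [2] have $d=2$. Finally, the growth rule uses exact odor averages and examines about $n/\ln m$ candidates per neuron. How many odor presentations it needs is a question for future work.

# Supplementary materials

## Appendix A: Typical rows, Huber energy, and ordered union bounds

We write $\rho=\rho_W$, fix $\kappa>0$, and put $k=\lfloor\kappa K\rfloor$. Constants $C$ and $O(\cdot)$ may depend on fixed parameters, but not on $m$. When a bound holds w.h.p. for every fixed $\epsilon>0$, we may replace $\epsilon$ by $o(1)$.

### 1. Typical rows

Call a row *typical* if it has three properties:

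- Its support size and its squared norm are both $(1\pm d^{-1/3})d$.
- The empirical distribution function of its nonzero entries is within $d^{-1/3}$ of that of $Z$.
- Its entries have modulus at most $C_0\sqrt L$.

By the Bernstein and Dvoretzky–Kiefer–Wolfowitz inequalities, the first two properties fail with probability smaller than any power of $m$. For large $C_0$, all $2n$ rows are therefore typical w.h.p. For a typical row $\mathbf b$, we have $d^{-1}\sum_\ell f(b_\ell)\to\mathbb Ef(Z)$ for every piecewise continuous $f$ with $f(0)=0$ and at most quadratic growth.

In statements about one neuron, $\mathbf b$ is a fixed typical row, probabilities refer to $\mathbf W_A$, and estimates are uniform in $\mathbf b$. By Markov's inequality, a property that holds w.h.p. for one neuron holds w.h.p. for all but $o(n)$ neurons.

We often use the following fact. Given the support of a random row $\mathbf a$, the overlap $\mathbf a\cdot\mathbf e$ with a fixed vector is a centered Gaussian variable with variance
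$$V(\mathbf e)=\sum_{\ell\in\operatorname{supp}\mathbf a}e_\ell^2.$$

### 2. Huber energy

The Huber function [15] is $H_M(u)=u^2$ for $|u|\le M$ and $H_M(u)=2M|u|-M^2$ otherwise. It is convex in $u$ and nondecreasing in $M$, and
$$H_M(u)=\max_{0\le w\le M}(2w|u|-w^2). \tag{A1}$$
Let $\operatorname{clip}_M$ project each coordinate onto $[-M,M]$. For $\mathbf e\in\mathbb R^m$, put
$$\Phi(\mathbf e)=\sum_\ell H_M(e_\ell),\qquad \mathbf y=\operatorname{clip}_M(\mathbf e),\qquad \Omega=\{\ell:|e_\ell|>M/2\}.$$
Then $\|\mathbf y\|^2\le\Phi(\mathbf e)\le\|\mathbf e\|^2$ and $|\Omega|\le4\Phi(\mathbf e)/M^2$. Since $H_M''$ equals $2$ on $(-M,M)$ and $0$ outside, Taylor's formula gives
$$\sum_{\ell\notin\Omega}H_{M/2}(ga_\ell)\ \le\ \Phi(\mathbf e-g\mathbf a)-\Phi(\mathbf e)+2g\,\mathbf y\cdot\mathbf a\ \le\ g^2\|\mathbf a\|^2. \tag{A2}$$

### 3. A union bound over initial segments

Given $\mathbf g\in\mathbb R^n$, list its nonzero entries as $g_{(1)},g_{(2)},\dots$ in decreasing order of modulus, breaking ties by index. Let $\mathbf a_{(i)}$ be the corresponding rows. The *path* of $\mathbf g$ from a fixed vector $\mathbf e_0$ is $\mathbf e_i=\mathbf e_{i-1}-g_{(i)}\mathbf a_{(i)}$.

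**Lemma 1.** *Let $\mathbf a_1,\dots,\mathbf a_n$ be any IID random vectors, and let $\Gamma$ be a fixed set of $m^{O(1)}$ real numbers. Suppose that $Y(\mathbf e,\mathbf a)\ge0$ and $\mathbb E\exp Y(\mathbf e,\mathbf a_1)\le m$ for every $\mathbf e$. Write $Y_i=Y(\mathbf e_{i-1},\mathbf a_{(i)})$. W.h.p., every $\mathbf g\in\Gamma^n$ satisfies*
$$\sum_i|g_{(i)}|\,Y_i\le CL\|\mathbf g\|_1.$$

*Proof.* Fix $s$ distinct indices in order, together with their weights. Each row is independent of the preceding part of the path, so $\mathbb E\exp(Y_1+\dots+Y_s)\le m^s$. There are at most $(n|\Gamma|)^s$ such choices. For large $C$, the probability that any of them has $Y_1+\dots+Y_s>CLs$ is at most $m^{-s}$. Summing over $s\ge1$ shows that w.h.p. this never happens. Since $|g_{(i)}|$ is nonincreasing, summation by parts gives the claim. ∎

## Appendix B: Derivation of the lower bound

For $S\subseteq\{1,\dots,n\}$, let $\Delta(S)=\min_{\mathbf g}\|\mathbf b-\sum_{j\in S}g_j\mathbf a_j\|^2$. We prove in each phase that, w.h.p.,
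$$\Delta(S)\ge(1-F(\kappa)-o(1))\,d\qquad\text{for all }|S|\le k. \tag{B1}$$

### 1. The dense phase

Fix $\epsilon\in(0,1/4)$. Put $\beta=e^{-\kappa/(1-2\epsilon)}$, and define $R$ by $\beta\epsilon R^2=2$. Let $\mathcal G$ consist of the vectors of norm at most $R+1$ that have at most $k$ nonzero entries, all multiples of $1/(L\sqrt k)$. On a given support, these correspond to integer vectors of $\ell_1$ norm at most $(R+1)Lk$, of which there are at most $(CL)^k$. Hence
$$\ln|\mathcal G|\le k\ln(en/k)+k\ln(CL)=(\kappa/2+o(1))\,m.$$

**Tail of one step.** Take $M=L$ and $\mathbf e_0=\mathbf b$, and define
$$\Psi(\mathbf e)=\Phi(\mathbf e)+d/L,\qquad \zeta(\mathbf e,\mathbf a)=\frac{\mathbf y\cdot\mathbf a}{\sqrt{\rho\Psi(\mathbf e)}}.$$
For $|\lambda|\le L$, each number $\lambda^2y_\ell^2/(2\rho\Psi)$ is at most $L^5/(\rho d)=m^{1-2\delta+o(1)}$. Therefore, uniformly in $\mathbf e$,
$$\ln\mathbb Ee^{\lambda\zeta}\le\sum_\ell\rho\big(e^{\lambda^2y_\ell^2/(2\rho\Psi)}-1\big)\le\lambda^2/2+o(1).$$
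Chernoff's bound and Eq. (A1) give $\mathbb P(|\zeta|\ge u)\le4e^{-H_L(u)/2}$. Consequently, $Y=(1-1/L)H_L(\zeta)/2$ satisfies $\mathbb Ee^Y\le4L$.

**Bounds along all paths.** Write $\zeta_i=\zeta(\mathbf e_{i-1},\mathbf a_{(i)})$. A union bound shows that w.h.p. $\sum_iY_i\le\ln|\mathcal G|+k\ln(4L)+L$ for every $\mathbf g\in\mathcal G$. Lemma 1 gives $\sum_i|g_{(i)}|Y_i=O(L\sqrt k)$.

Let $\bar\zeta_i=\min(|\zeta_i|,L)$. Since $\bar\zeta_i^2\le H_L(\zeta_i)$ and $|\zeta_i|-\bar\zeta_i\le H_L(\zeta_i)/(2L)$, we obtain
$$\sum_i\bar\zeta_i^2\le(\kappa+o(1))m,\qquad \sum_i|g_{(i)}|\,(|\zeta_i|-\bar\zeta_i)=O(\sqrt k)=o(\sqrt m). \tag{B2}$$
In particular, $\sum_i|g_{(i)}\zeta_i|=O(\sqrt m)$ by the Cauchy–Schwarz inequality.

**Energy along a path.** Write $\Psi_i=\Psi(\mathbf e_i)$ and $\Psi^*=\max_i\Psi_i$, and note that $\Psi_0=(1+o(1))d$. The upper bound in Eq. (A2) gives $\Psi^*\le O(d)+O(\sqrt{d\Psi^*})$, so $\Psi^*=O(d)$. Thus $|\Omega|=O(d/L^2)$ at every step, and any typical row has $\sum_{\ell\in\Omega}a_\ell^2=o(d)$. Also $|g_{(i)}a_\ell|\le M/2$. The lower bound in Eq. (A2) now gives
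$$\Psi_i\ge\Psi_{i-1}-2|g_{(i)}|\bar\zeta_i\sqrt{\rho\Psi_{i-1}}+(1-\epsilon)d\,g_{(i)}^2-\eta_i,$$
where $\eta_i=2|g_{(i)}|(|\zeta_i|-\bar\zeta_i)\sqrt{\rho\Psi^*}$. By Eq. (B2), $\sum_i\eta_i=o(d)$. The arithmetic–geometric mean inequality yields
$$\Psi_i\ge\Big(1-\frac{\bar\zeta_i^2}{(1-2\epsilon)m}\Big)\Psi_{i-1}+\epsilon d\,g_{(i)}^2-\eta_i.$$
Since $\bar\zeta_i\le L$, Eq. (B2) shows that the product of the factors in parentheses is at least $\beta-o(1)$. Iterating, we find that for all $\mathbf g\in\mathcal G$,
$$\Big\|\mathbf b-\sum_jg_j\mathbf a_j\Big\|^2\ge\beta\,(1+\epsilon\|\mathbf g\|^2)\,d-o(d). \tag{B3}$$

**Arbitrary weights.** Let $\mathbf g$ have at most $k$ nonzero entries and norm at most $R$. Round its entries independently and without bias to neighboring grid points. The result lies in $\mathcal G$. In expectation, rounding increases the left side of Eq. (B3) by at most $2d/L^2$, and it does not decrease $\|\mathbf g\|^2$. So Eq. (B3) holds for $\mathbf g$ as well.

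Suppose that a minimizer for $\Delta(S)$ had norm greater than $R$. Scale it down to norm $R$. By convexity, its error is then at most $\|\mathbf b\|^2$, whereas Eq. (B3) makes it at least $2d-o(d)$. This is impossible, so $\Delta(S)\ge(\beta-o(1))d$. Letting $\epsilon\to0$ proves Eq. (B1).

### 2. The sparse phase

Let $I=\operatorname{supp}\mathbf b$ and $\sigma=\sqrt{\omega L}=d/\sqrt K$. Put $\sigma_j=\sum_{\ell\in I}|a_{j\ell}|$, and let $\mathbf a_j'$ be $\mathbf a_j$ with its entries in $I$ set to zero.

**Lemma 2.** *W.h.p., every $j$ has $\sigma_j=O(\sqrt L)$ and $\|\mathbf a'_j\|^2=(1+o(1))d$. Moreover, all but $o(K)$ indices have $\sigma_j\le(1+o(1))\sigma$.*

*Proof.* A row has at least $t$ nonzero entries in $I$ with probability at most $(2d\rho)^t=m^{-t(1-2\delta)+o(1)}$. So w.h.p. no row has more than a constant number $t_0$ of them. Together with typicality, this gives the first claim.

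Given exactly $t$ such entries, $\mathbb P(\sigma_j>u)\le2^te^{-u^2/2t}$. Equation (7) implies $t(1-2\delta)+\omega/(2t)\ge\nu-2\delta$ for all $t\ge1$. The expected number of rows with $t\le t_0$ and $\sigma_j>(1+\epsilon)\sigma$ is therefore at most $m^{2\delta-\epsilon\omega/t_0+o(1)}=o(K)$. ∎

The next lemma limits cancellation outside $I$.

**Lemma 3.** *Let $\mu=L^{-3}$. W.h.p., uniformly over all $\mathbf g\in\mathbb R^n$ with $\|\mathbf g\|_1\le d$,*
$$\Big\|\sum_jg_j\mathbf a_j'\Big\|^2\ge(1-o(1))\,d\sum_jH_\mu(g_j)-o(d).$$

*Proof.* Round $\mathbf g$ toward zero to multiples of $n^{-2}$. This moves $\sum_jg_j\mathbf a'_j$ by at most $1$ in norm and changes $\sum_jH_\mu(g_j)$ by $o(1)$. It therefore suffices to treat such grid vectors.

Take $M=L^{-2}$, and follow the path from $\mathbf e_0=\mathbf 0$ built from the rows $\mathbf a_j'$. Define
$$X(\mathbf e,\mathbf a')=2|\mathbf y\cdot\mathbf a'|+M\sum_{\ell\in\Omega}|a'_\ell|.$$
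We have $H_{M/2}(w)\le M|w|$. Also, for $0<|a|\le C_0\sqrt L$,
$$H_{M/2}(ga)=a^2H_{M/(2|a|)}(g)\ge a^2H_\mu(g).$$
Write $\Phi_i=\Phi(\mathbf e_i)$ and $X_i=X(\mathbf e_{i-1},\mathbf a'_{(i)})$. Equation (A2) and Lemma 2 then give
$$\Phi_i-\Phi_{i-1}\ge(1-o(1))\,d\,H_\mu(g_{(i)})-|g_{(i)}|X_i. \tag{B4}$$

To bound $X$, note that
$$e^{X/M}\le\sum_\pm\exp\Big(\pm2\,\mathbf y\cdot\mathbf a'/M+\sum_{\ell\in\Omega}|a'_\ell|\Big).$$
The expectation of each term factorizes over coordinates. A coordinate outside $\Omega$ contributes at most $1+\rho(e^{2y_\ell^2/M^2}-1)$. A coordinate in $\Omega$ contributes at most $1+\rho\,\mathbb Ee^{3|Z|}$. Both are at most $1+C\rho y_\ell^2/M^2$, so
$$\mathbb Ee^{X/M}\le2\exp\big(C\rho\Phi(\mathbf e)/M^2\big).$$
Hence $Y=(X/M-C\rho\Phi/M^2)_+$ has $\mathbb Ee^Y\le3$. With $\Phi^*=\max_i\Phi_i$, Lemma 1 gives
$$\sum_i|g_{(i)}|X_i\le CLMd+C\rho d\,\Phi^*/M=o(d)+o(\Phi^*),$$
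because $\rho d=m^{2\delta-1+o(1)}$.

Let $\Phi_{\rm end}$ be the final energy. Summing Eq. (B4) over the steps after the maximum gives $\Phi^*\le2\Phi_{\rm end}+o(d)$. Summing it over all steps then gives
$$(1+o(1))\Phi_{\rm end}\ge(1-o(1))\,d\sum_jH_\mu(g_j)-o(d).$$
The claim follows from $\Phi(\mathbf e)\le\|\mathbf e\|^2$. ∎

Now let $|S|\le k$, and let $\mathbf v=\sum_{j\in S}g_j\mathbf a_j$ be the projection of $\mathbf b$ onto the span of these rows. Then $\|\mathbf v\|^2\le2d$.

We first show that $\|\mathbf g\|_1\le d$. Otherwise, scale $\mathbf g$ down to $\|\mathbf g\|_1=d$, which cannot increase $\|\mathbf v\|$. Jensen's inequality gives $\sum_jH_\mu(g_j)\ge kH_\mu(d/k)=d^2/k\to\infty$, contradicting Lemma 3.

Fix $\theta>0$, and let $\mathbf z$ be supported on $I$ with $\|\mathbf z\|_\infty\le\theta$. The coordinates in $I$ contribute at least $2\mathbf z\cdot(\mathbf b-\mathbf v)-\|\mathbf z\|^2$ to $\Delta(S)$. By Lemma 3, the others contribute at least $d'\sum_jH_\mu(g_j)-o(d)$, where $d'=(1-o(1))d$. Apply Eq. (A1) with $w=|\mathbf z\cdot\mathbf a_j|/d'$, which is at most $\mu$ by Lemma 2. This gives
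$$d'H_\mu(g_j)\ge2|g_j\,\mathbf z\cdot\mathbf a_j|-(\mathbf z\cdot\mathbf a_j)^2/d'.$$
Adding the two contributions, we obtain
$$\Delta(S)\ge2\,\mathbf z\cdot\mathbf b-\|\mathbf z\|^2-\frac{1+o(1)}{d}\sum_{j\in S}(\mathbf z\cdot\mathbf a_j)^2-o(d). \tag{B5}$$

Choose $\theta=\theta_\kappa$ and $\mathbf z=\operatorname{clip}_\theta(\mathbf b)$. The first two terms together equal $(1-\mathbb E(|Z|-\theta)_+^2+o(1))d$. By Lemma 2, the sum over $S$ is at most $\theta^2\sum_{j\in S}\sigma_j^2\le(\kappa\theta^2+o(1))d^2$. This proves Eq. (B1).

### 3. Proof of Theorem 1

Choose $0=\kappa_0<\kappa_1<\dots<\kappa_p$ so that successive values of $F$ differ by at most $\epsilon$ and $F(\kappa_p)\ge1-\epsilon$. W.h.p., all but $o(n)$ neurons satisfy Eq. (B1) at each of $\kappa_1,\dots,\kappa_p$. For these neurons and every partner set $S_i$,
$$c_i^2:=\|\mathbf P_i\mathbf b_i\|^2/\|\mathbf b_i\|^2\le F(|S_i|/K)+3\epsilon.$$
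For the remaining neurons we use $c_i^2\le1$.

In both the linear and the tanh model, $r_i^{\rm ct}$ is a function of $\mathbf P_i\mathbf x$, and $r_i^{\rm ip}$ is an odd function of $\mathbf b_i\cdot\mathbf x$. Expand $r_i^{\rm ip}$ in Hermite polynomials. There is no constant term. Conditioning on $\mathbf P_i\mathbf x$ keeps the terms orthogonal and multiplies the norm of the term of degree $q$ by $c_i^q$. This gives Gebelein's inequality [16],
$$|\langle r_i^{\rm ip}r_i^{\rm ct}\rangle|\le c_i\,\langle(r_i^{\rm ip})^2\rangle^{1/2}\langle(r_i^{\rm ct})^2\rangle^{1/2}.$$

The numbers $\langle(r_i^{\rm ip})^2\rangle$ agree up to a factor $1+o(1)$, because the norms $\|\mathbf b_i\|$ do. For tanh this holds at any $\gamma$, since $\tanh u\le\tanh(\lambda u)\le\lambda\tanh u$ for $u\ge0$ and $\lambda\ge1$. The Cauchy–Schwarz inequality and the concavity of $F$ now give
$$c^2\le\frac1n\sum_ic_i^2+o(1)\le F\Big(\frac{\sum_i|S_i|}{nK}\Big)+3\epsilon+o(1).$$
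Since $\epsilon$ is arbitrary, Theorem 1 follows. ∎

## Appendix C: Analysis of the growth rule

Consider one neuron, and let $j_s$ be its partner from round $s$. Put $\mathbf e_0=\mathbf b$ and $\mathbf e_s=\mathbf e_{s-1}-g_s\mathbf a_{j_s}$. Up to the factor $\gamma^2$, the score (9) is $\mathbf a_j\cdot\mathbf e_{s-1}$. The rows in batch $s$ are independent of $\mathbf e_{s-1}$.

By symmetry, the winning score is negative with probability at most $2^{-N}$. W.h.p. it is therefore nonnegative for every neuron and every round. Since $\sum_sg_s^2=O(1)$, this implies
$$\|\mathbf e_s\|^2=O(d)\qquad\text{for all neurons and all }s. \tag{C1}$$
We prove in each phase that, w.h.p. for one neuron,
$$\|\mathbf e_k\|^2\le(1-F(\kappa)+o(1))\,d. \tag{C2}$$

### 1. The dense phase

**The residual has no large coordinate.** Condition on the earlier rounds and fix $\ell$. Flipping the sign of $a_{j\ell}$ to agree with $e_{s-1,\ell}$ can only raise the score of $j$, and it leaves the other scores unchanged. Hence $e_{s-1,\ell}\,\mathbb E\sinh(g_sa_{j_s\ell})\ge0$. Also, by Jensen's inequality,
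$$\mathbb E\cosh(g_sa_{j_s\ell})\le\mathbb E\exp(g_s^2a_{j_s\ell}^2/2)\le\big(\mathbb E\exp(a_{j_s\ell}^2/4)\big)^{2g_s^2}\le(\sqrt2N)^{2g_s^2}.$$
Applying the addition formula for $\cosh$ in every round gives
$$\mathbb E\cosh e_{s,\ell}\le(\sqrt2N)^{2\sum_ig_i^2}\cosh b_\ell=m^{O(1)}.$$
By a union bound, w.h.p. $\|\mathbf e_s\|_\infty=O(L)$ for all $s$.

**Each batch contains a good partner.** Let $w_s=(1-1/K)^{s/2}$, which is bounded away from zero for $s\le k$. Suppose that $\mathbf e=\mathbf e_{s-1}$ has $\|\mathbf e\|^2\ge w_{s-1}^2d$ and $\|\mathbf e\|_\infty=O(L)$. The variable $V(\mathbf e)$ has mean $\rho\|\mathbf e\|^2$ and relative variance $O(L^2/(\rho d))=o(1)$. It therefore exceeds $(1-\epsilon)\rho\|\mathbf e\|^2$ with probability at least $1/2$.

It follows that one candidate has score at least $(1-\epsilon)\|\mathbf e\|\sqrt{d/K}$ with probability at least
$$\tfrac12\,\mathbb P\Big(Z\ge\sqrt{(1-\epsilon)m/K}\Big)=m^{-(1-\epsilon)(\nu-1)+o(1)}.$$
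Since $N=m^{\nu-1+o(1)}$, w.h.p. the winner reaches this score in every such round.

**The error follows the schedule.** Let $D_s=\|\mathbf e_s\|^2/d-w_s^2$, so that $D_0=o(1)$. If $D_{s-1}\ge0$, the score bound gives
$$D_s\le D_{s-1}+\frac{w_{s-1}^2}{K}\big[-2(1-\epsilon)+(1+\epsilon)+1\big]\le D_{s-1}+\frac{3\epsilon}{K}.$$
If $D_{s-1}<0$, nonnegativity of the winning score gives $D_s\le3/K$. Hence $D_k\le3\epsilon\kappa+o(1)$. Since $w_k^2\to e^{-\kappa}$, Eq. (C2) follows.

### 2. The sparse phase

Write $\theta=\theta_\kappa$ and $g=\theta/\sqrt K$, so that $kg\sigma=(\kappa\theta+o(1))d$.

**Each batch contains a good partner.** Let $q(\mathbf e)$ be the $\lceil d/L\rceil$-th largest of the numbers $|e_\ell|$, and let $t$ attain the maximum in Eq. (7). With probability $m^{-t(1-2\delta)+o(1)}$, a candidate's support contains $t$ of the $\lceil d/L\rceil$ largest coordinates. In that case $V(\mathbf e)\ge t\,q(\mathbf e)^2$. Its score is therefore at least $(1-\epsilon)\sigma q(\mathbf e)$ with probability at least
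$$m^{-t(1-2\delta)-(1-\epsilon)^2\omega/(2t)+o(1)}.$$
Here $t(1-2\delta)+\omega/(2t)=\nu-2\delta$, while $N=m^{\nu-2\delta+o(1)}$. So w.h.p., in every round,
$$\mathbf a_{j_s}\cdot\mathbf e_{s-1}\ge(1-o(1))\,\sigma\,q(\mathbf e_{s-1}). \tag{C3}$$

**A reference path.** Fix $T$ so large that $\mathbb E\min(|Z|,T)>\kappa\theta$, which is possible by Eq. (8). Define $T=T_0>T_1>\dots>T_k>0$ and $\mathbf p_s=\operatorname{clip}_{T_s}(\mathbf b)$ by
$$\|\mathbf p_s\|_1=\|\mathbf p_0\|_1-sg\sigma.$$
By Eq. (8), $T_k\to\theta$ when first $m\to\infty$ and then $T\to\infty$.

Let $\mathbf u_s=(\mathbf p_{s-1}-\mathbf p_s)/(g\sigma)$. Then $\|\mathbf u_s\|_1=1$ and $\mathbf u_s\cdot\mathbf p_{s-1}\ge T_s$. The largest modulus in $\mathbf u_s$ is attained wherever $|b_\ell|\ge T$. There are of order $d$ such coordinates, so $\|\mathbf u_s\|_\infty=O(1/d)$ and $\|\mathbf u_s\|^2=O(1/d)$.

By Eq. (C1), $\mathbf u_s\cdot\mathbf e_{s-1}=O(1)$, and the $\lceil d/L\rceil$ largest coordinates of $\mathbf e_{s-1}$ contribute $O(L^{-1/2})$ to it. Thus $\mathbf u_s\cdot\mathbf e_{s-1}\le q(\mathbf e_{s-1})+o(1)$. For $\mathbf z_s=\mathbf a_{j_s}-\sigma\mathbf u_s$, Eq. (C3) then gives
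$$\mathbf z_s\cdot\mathbf e_{s-1}\ge-o(\sigma).$$
We also have
$$\mathbf z_s\cdot\mathbf p_{s-1}\le T_{s-1}\sigma_{j_s}-T_s\sigma\le T(\sigma_{j_s}-\sigma)_++\sigma(T_{s-1}-T_s).$$

**Comparison.** Let $\mathbf f_s=\mathbf e_s-\mathbf p_s$, so that $\mathbf f_s=\mathbf f_{s-1}-g\mathbf z_s$. The last two displays and Lemma 2 give $\sum_s\mathbf z_s\cdot\mathbf f_{s-1}\ge-o(k\sigma)$. Since $\|\mathbf z_s\|^2=(1+o(1))d$, expanding the squares yields
$$\|\mathbf f_k\|^2\le\|\mathbf f_0\|^2+\kappa\theta^2d+o(d).$$
The part of $\mathbf f_k$ outside $I$ is $-g\sum_s\mathbf a'_{j_s}$. Lemma 3 applies because $kg\le d$ and $g\le\mu$, and it shows that this part has squared norm at least $\kappa\theta^2d-o(d)$. The part inside $I$ therefore has squared norm at most $\|\mathbf f_0\|^2+o(d)$. Since $\mathbf p_k$ is supported on $I$,
$$\|\mathbf e_k\|^2\le(\|\mathbf p_k\|+\|\mathbf f_0\|)^2+\kappa\theta^2d+o(d).$$

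Let $m\to\infty$ and then $T\to\infty$. We have $\|\mathbf f_0\|^2/d\to0$ and $\|\mathbf p_k\|^2/d\to\mathbb E\min(Z^2,\theta^2)$, so Eq. (8) gives Eq. (C2). The argument also shows that, on $I$, the contralateral tuning $\mathbf b-\mathbf e_k$ is within $o(\sqrt d)$ of $\mathbf b-\operatorname{clip}_\theta(\mathbf b)$.

### 3. Proof of Theorem 2 and relation to the test BAL

Let $\mathbf U=\mathbf G\mathbf W_A$. By Eqs. (C1) and (C2), w.h.p.
$$\|\mathbf W_B-\mathbf U\|_F^2\le(1-F(\kappa)+o(1))\,\|\mathbf W_B\|_F^2.$$
This implies that $c\ge\sqrt{F(\kappa)}-o(1)$ and that $\|\mathbf U\|_F^2$ is of order $nd$. Theorem 1 gives the matching upper bound on $c$.

For the test BAL, first consider any $\mathbf U$ whose participation ratio $\|\mathbf U\|_F^4/\|\mathbf U\mathbf U^\top\|_F^2$ diverges. For $\mathbf A,\mathbf B\in\{\mathbf W_B,\mathbf U\}$,
$$\operatorname{var}_{\mathbf x}(\mathbf A\mathbf x\cdot\mathbf B\mathbf x)\le2\gamma^4\|\mathbf A\mathbf A^\top\|_F\|\mathbf B\mathbf B^\top\|_F.$$
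The participation ratio of $\mathbf W_B$ also diverges, as shown below. The numerator and both norms in the single-odor cosine therefore concentrate. Since the cosine is bounded, its mean is $c+o(1)$.

Under the growth rule, rows of $\mathbf U$ from different groups are independent, and their law is invariant under signed permutations of the glomeruli. Their expected squared cosine is thus at most $1/m$. Pairs within a group form a fraction $O(1/L)$ of all pairs. With Eq. (C1), this gives $\|\mathbf U\mathbf U^\top\|_F^2=o(n^2d^2)$ w.h.p., so the participation ratio diverges. The same argument applies to the independent rows of $\mathbf W_B$. ∎

## Appendix D: Analysis of Hebbian pruning

Write $h=\mathbf a\cdot\mathbf b$ and $V=V(\mathbf b)$. The threshold solves
$$\mathbb E\,Q(\tau/\sqrt V)=k/n.$$
A positive solution exists for typical $\mathbf b$, because $\mathbb P(V>0)\gg k/n$. By Chernoff's bound, the surviving set $S$ has size $(1+o(1))k$ w.h.p.

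### 1. Proof of Theorem 3(a)

Let $\bar V=\rho\|\mathbf b\|^2=m^{2\delta-1+o(1)}$. By Bernstein's inequality, $V=(1\pm L^{-2})\bar V$ and $\|\mathbf a\|^2=(1+o(1))d$, except on an event whose probability is smaller than any power of $m$. By the Cauchy–Schwarz inequality, that event is negligible in the moments below.

Put $u=\tau/\sqrt{\bar V}$. The threshold equation gives $u^2=(2+o(1))\ln(n/k)=(1+o(1))m/K$. Changing $u$ by a factor $1+O(L^{-2})$ changes $Q(u)$ by a factor $1+o(1)$, so $Q(u)=(1+o(1))k/n$. Recall also that
$$\psi(u):=\mathbb E[Z^2;|Z|>u]=(1+o(1))u^2Q(u).$$

Let $\tilde h=h\,\mathbf 1\{|h|>\tau\}$. Given $h$ and the support of $\mathbf a$, the mean of $a_\ell$ is $b_\ell h/V$ if $\ell$ is in the support, and zero otherwise. Hence, uniformly in $\ell$,
$$\mathbb E[\tilde ha_\ell]=b_\ell\,\mathbb E\big[\mathbf 1\{a_\ell\ne0\}\,\psi(\tau/\sqrt V)\big]=(1+o(1))\,\rho b_\ell u^2k/n.$$
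Similarly, $\mathbb E[\tilde h^2\|\mathbf a\|^2]=(1+o(1))\,d\,\bar Vu^2k/n$.

The contralateral tuning $\mathbf v=\sum_j\tilde h_j\mathbf a_j$ is a sum of $n$ IID terms. It follows that $\mathbb Ev_\ell=(1+o(1))\kappa d\,b_\ell$ and $\mathbb E\|\mathbf v-\mathbb E\mathbf v\|^2\le(1+o(1))\kappa d^3$. Therefore
$$\mathbb E\Big\|\mathbf b-\frac{\mathbf v}{(1+\kappa)d}\Big\|^2\le\frac{d}{(1+\kappa)^2}+\frac{\kappa d}{(1+\kappa)^2}+o(d)=\frac{d}{1+\kappa}+o(d).$$
Now condition on a matrix $\mathbf W_B$ whose rows are all typical, and sum over its rows. The claim follows from $1-c^2=\min_\lambda\|\mathbf W_B-\lambda\mathbf G\mathbf W_A\|_F^2/\|\mathbf W_B\|_F^2$. ∎

### 2. Proof of Theorem 3(b)

We first show that $\tau/\sqrt L\to\infty$. For any fixed $T$, of order $d$ entries of $\mathbf b$ exceed $T$, so $\mathbb P(V\ge T^2)\ge m^{2\delta-1+o(1)}$. Hence
$$\mathbb P\Big(|h|>T\sqrt{(\nu-1)L}\Big)\ge m^{2\delta-1-(\nu-1)/2+o(1)}\gg k/n,$$
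which forces $\tau\ge T\sqrt{(\nu-1)L}$.

Fix $\theta>0$, and let $\mathbf z$ keep only those entries of $\mathbf b$ with modulus at most $\theta$. By Lemma 2, w.h.p. $|\mathbf z\cdot\mathbf a_j|=O(\sqrt L)=o(\tau)$ for every $j$. Every surviving row then has $|(\mathbf b-\mathbf z)\cdot\mathbf a_j|>(1-\epsilon)\tau$.

For small fixed $\epsilon$, Gaussian tail estimates give $Q((1-\epsilon)u)\le CQ(u)^{1-3\epsilon}$ for all $u\ge0$. Since $V(\mathbf b-\mathbf z)\le V$, Jensen's inequality gives
$$\mathbb P\big(|(\mathbf b-\mathbf z)\cdot\mathbf a|>(1-\epsilon)\tau\big)\le C(k/n)^{1-3\epsilon}.$$
The event $\mathbf z\cdot\mathbf a\ne0$ involves different coordinates, so it is independent of this one. Its probability is at most $2d\rho$. The expected number of rows with both properties is thus at most $k\,m^{2\delta-1+3\epsilon\nu+o(1)}$, which is $o(k)$ for small $\epsilon$.

Consequently, w.h.p. $\sum_{j\in S}(\mathbf z\cdot\mathbf a_j)^2=o(kL)=o(d^2)$. Equation (B5), applied with $2\kappa$ in place of $\kappa$, gives
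$$\Delta(S)\ge\|\mathbf z\|^2-o(d)=\big(\mathbb E[Z^2;|Z|\le\theta]-o(1)\big)\,d.$$
Since $\theta$ is arbitrary, w.h.p. $c_i=o(1)$ for all but $o(n)$ neurons. The inequality $c^2\le n^{-1}\sum_ic_i^2+o(1)$ from Appendix B3 holds for all weights on the surviving synapses, which completes the proof. ∎
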